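\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for First-Order Meta-Learning\\ with Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mishchenko, Hanzely and Richt\'arik that FO-MAML and its multistep
extension converge linearly to a small neighborhood of the minimizer of an average of Moreau
envelopes. We derive it from a single use of the identity
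$2\ip{U}{V}=\|U\|^2+\|V\|^2-\|U-V\|^2$, where $U$ and $V$ are pairs formed by a point and its
gradient. The proof uses no virtual iterates, no Bregman divergences, and neither smoothness nor
strong convexity of the envelopes, and it improves every constant in the bound. The original
statement needs a correction: its stepsize range $\beta\le\tau/(4L)$, with $\tau$ the batch size,
admits divergent runs, and the original argument supports only $\beta\le 1/(4L)$. We cover
$\beta\le1/(2L)$ for any inner solver, and $\beta\le 1/L$ when $\tau\ge2$ and tasks are solved
separately. At $\beta=2/L$ the bound is false. We also give a short proof of the companion result
for nonconvex losses, with a corrected noise term.
\end{abstract}

\section{Introduction}

Meta-learning looks for a model that can be adapted cheaply to each of many tasks. First-Order
Model-Agnostic Meta-Learning (FO-MAML) \citep{finn2017} adapts the model by one gradient step and
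then updates it with the gradient at the adapted point. \citet{mishchenko2023} interpreted this
method, and a multistep extension called FO-MuML, as inexact stochastic gradient descent (SGD) on an
average of Moreau envelopes.

The inexactness is a bias, and handling it by Young's inequality is expensive. For $L$-smooth,
$\mu$-strongly convex losses with $\kappa=L/\mu$, that approach needs inner solutions of relative
accuracy $\delta=O(1/\sqrt\kappa)$, and the bias term in its bound scales as $1/\mu^2$. The main
result of \citet{mishchenko2023}, their Theorem~5, removes this restriction and brings the scaling
down to $1/\mu$. Its proof transfers smoothness and strong convexity from the losses to the
envelopes, and constructs virtual iterates at which the computed gradients are exact envelope
gradients. It then expands an inner product into three Bregman divergences, and splits one of them
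further so that the other two can absorb it.

Our aim is to show that these steps can be skipped. The quantity that measures the progress of an
iteration is itself an inner product between the computed point--gradient pair and the exact one.
Polarization turns it into three squared norms, and each is bounded in one line
(Lemma~\ref{lem:key}). What remains is the usual SGD recursion.

\subsection{Related work}

\begin{table}[t]
\centering\small
\caption{The two analyses for strongly convex losses, with $\alpha\le1/(\sqrt6L)$ and $\delta\le1$.
The stepsize in the middle column is the corrected one; see Section~\ref{sec:repair}.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \citet{mishchenko2023} & This work\\
\midrule
Smoothness and strong convexity of envelopes & used & not used\\
Virtual iterates & used & not used\\
Bregman divergences & used & not used\\
Mean value theorem for $\nabla f_i$ & not used & used\\
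\midrule
Stepsize, arbitrary inner solver & $1/(4L)$ & $1/(2L)$\\
Contraction factor & $1-\beta\mu/12$ & $1-\beta\mu/2$\\
Neighborhood, in units of $\sigma_*^2/\mu$ & $6\beta/\tau+18\delta^2\alpha^2L$
 & $4\beta/\tau+8\delta^2\alpha^2L$\\
\bottomrule
\end{tabular}
\end{table}

The Moreau formulation of meta-learning is due to \citet{zhou2019}. The work closest to ours is
\citet{mishchenko2023}, which is also the basis of Chapter~3 of \citet{hanzely2023}. We know of no
other proof of their theorem, and Table~\ref{tab:compare} compares theirs with ours. The algorithm,
the accuracy criterion and the form of the bound are theirs. So is the plan of splitting the progress
term in three, which they carry out with the three-point identity of \citet{chen1993}; polarization
is the quadratic case of that identity. Our contribution is the space in which the identity is
applied. There the error is that of the inner solver itself, and the term needed to cancel it appears
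automatically.

Other analyses of inexact steps work under different conditions. For general biased SGD,
\citet{ajalloeian2020} note that one-step progress in distance requires a squared relative bias of
order $1/\kappa$. \citet{li2024} study an extrapolated proximal method under the same accuracy
criterion as ours. They need only the average loss to be strongly convex, but they assume that all
losses share a minimizer and that $\delta^2=O(1/\kappa)$. \citet{tovmasyan2025} analyze inexact
stochastic proximal steps under a similarity assumption.

Our remaining tools are borrowed. Stepping along the gradient at an approximate proximal point, under
a relative error criterion, goes back to \citet{solodov1999}. Writing a gradient difference through
an averaged Hessian is classical \citep{polyak1987}, and \citet{wang2026} recently used it to bound
the fixed-point bias of exact and inexact proximal updates. The final recursion, with variance
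measured at the optimum, follows \citet{gower2019}.

\section{Background and mathematical formulation}

\subsection{Notation}

There are $n$ tasks with differentiable losses $f_1,\dots,f_n\colon\R^d\to\R$.

\begin{definition}
A function $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. It is \emph{$\mu$-strongly
convex}, with $\mu>0$, if $f-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

The batch $T_k$ consists of $\tau$ indices drawn uniformly, with or without replacement,
independently of the past. For vectors $a_i$ indexed by tasks, we write
\[
\bar a=\frac1\tau\sum_{i\in T_k}a_i,\qquad
\E_i a_i=\frac1n\sum_{i=1}^n a_i,\qquad
\Var(a)=\E_i\|a_i\|^2-\|\E_i a_i\|^2 .
\]

\subsection{Objective and algorithms}

For a fixed $\alpha>0$, the problem is to minimize
\[
F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad
F_i(x)=\min_{z\in\R^d}\Bigl\{f_i(z)+\frac1{2\alpha}\|z-x\|^2\Bigr\}.
\]
The inner minimizer is denoted by $z_i(x)$. For strongly convex losses, $F$ is continuous and grows
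quadratically, so it has a minimizer $x^*$. We set
\[
g_i^*=\nabla F_i(x^*),\qquad \sigma_*^2=\E_i\|g_i^*\|^2,
\qquad\text{and note that }\ \E_i g_i^*=\nabla F(x^*)=0 .
\]

\begin{algorithm}[t]
\caption{FO-MuML \citep{mishchenko2023}}
\label{alg:muml}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, stepsize $\beta>0$, accuracy $\delta\ge0$
\FOR{$k=0,1,\dots$}
\STATE Draw a batch $T_k$
\STATE For each $i\in T_k$, pick $z_i^k$ with
$\|\frac1\alpha(x^k-z_i^k)-\nabla F_i(x^k)\|\le\delta\|\nabla F_i(x^k)\|$
\STATE $x^{k+1}=x^k-\frac\beta\tau\sum_{i\in T_k}\nabla f_i(z_i^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg:muml}. FO-MAML is the choice $z_i^k=x^k-\alpha\nabla f_i(x^k)$. We call
the inner solver \emph{task-wise} if, given the past, its outputs $z_1^k,\dots,z_n^k$ can be defined
for all tasks independently of $T_k$. This holds whenever $z_i^k$ is computed from $f_i$ and $x^k$
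alone, as in FO-MAML.

\subsection{Formulation properties}

We rely on two textbook facts, both proved in Appendix~\ref{app:basic} for completeness. For convex
losses, the gradient formula in the first is Theorem~6.60 of \citet{beck2017}.

\begin{proposition}\label{pr:grad}
If $f_i$ is $L$-smooth and $\alpha L<1$, then $z_i(x)$ is unique, $F_i$ is differentiable, and
\begin{equation}\label{eq:grad}
\nabla F_i(x)=\nabla f_i(z_i(x)),\qquad x=z_i(x)+\alpha\nabla F_i(x).
\end{equation}
Moreover, $F_i$ is $\frac{L}{1-\alpha L}$-smooth, which we use only for nonconvex losses.
\end{proposition}

\begin{proposition}[Mean value theorem]\label{pr:mvt}
If $f$ is $L$-smooth and $\mu$-strongly convex, then for any $a,b\in\R^d$ there is a symmetric matrix
$H$ with $\mu I\preceq H\preceq LI$ and $\nabla f(a)-\nabla f(b)=H(a-b)$.
\end{proposition}

By \eqref{eq:grad}, the condition in Algorithm~\ref{alg:muml} says that $z=z_i^k$ and $x=x^k$ satisfy
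\begin{equation}\label{eq:acc}
\|z-z_i(x)\|\le\delta\alpha\|\nabla F_i(x)\|=\delta\|x-z_i(x)\|.
\end{equation}
The map $z\mapsto x-\alpha\nabla f_i(z)$ is $\alpha L$-Lipschitz and fixes $z_i(x)$. Applying it $s$
times from $z=x$ is therefore a task-wise solver with $\delta=(\alpha L)^s$. In particular, FO-MAML
has $\delta=\alpha L$.

\section{Can the stepsize grow with the batch size?}\label{sec:repair}

Theorem~5 of \citet{mishchenko2023} asserts that for $L$-smooth, $\mu$-strongly convex losses,
$\alpha\le\frac1{\sqrt6L}$ and $\beta\le\frac{\tau}{4L}$,
\begin{equation}\label{eq:original}
\E\|x^k-x^*\|^2\le\Bigl(1-\frac{\beta\mu}{12}\Bigr)^k\|x^0-x^*\|^2
+\frac6\mu\Bigl(\frac\beta\tau+3\delta^2\alpha^2L\Bigr)\sigma_*^2 .
\end{equation}
Taken literally, this is false, so we first determine what there is to prove.

\subsection{Why the statement needs a correction}

\begin{proposition}\label{pr:counter}
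Let $d=1$, $f_i(x)=\frac L2x^2$ for all $i$, $x^0\ne0$ and $\alpha\le\frac1{\sqrt6L}$. Then
\eqref{eq:original}, with $\mu=L$, fails in each of the following cases:
\begin{itemize}
\item[(a)] FO-MAML with $\tau=16$ and $\beta=\frac\tau{4L}$, where the iterates diverge;
\item[(b)] FO-MAML with any $\tau$, $\beta=\frac2L$ and $\alpha L\le\frac1{25}$;
\item[(c)] Algorithm~\ref{alg:muml} with $\delta=\frac1{\alpha L}$, any $\beta>0$ and a suitable
inner solver.
\end{itemize}
\end{proposition}

Case (c) shows that $\delta$ must be restricted. The original proof assumes $\delta\le1$ in its last
step, and so do we. This is no burden, since $z=x$ already satisfies \eqref{eq:acc} with $\delta=1$.

Cases (a) and (b) trace back to one step of the original proof, which bounds $\E\|\bar u\|^2$ by
$\tau^{-2}\E\sum_{i\in T_k}\|u_i\|^2$ for gradient differences $u_i$ whose mean need not be zero.
Jensen's inequality gives $\tau^{-1}$ in place of $\tau^{-2}$, and the stepsize condition of that
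proof then becomes $\beta\le\frac1{4L}$.

\subsection{What we prove}

We prove a bound stronger than \eqref{eq:original} on twice this corrected range, for every batch
size and every inner solver. For task-wise solvers, our range includes all
$\beta\le\min\{\frac\tau{4L},\frac1L\}$, which is the entire printed range when $\tau\le4$. For
$\tau\ge8$ the printed range contains $2/L$, where the bound fails by case (b). We make no claim for
$1/L<\beta<2/L$, nor for $\beta>1/(2L)$ when the solver is not task-wise.

\section{Simplified theory}

\subsection{Polarizing point--gradient pairs}

The standard analysis of SGD needs a lower bound on the inner product of $x-x^*$ with the stochastic
gradient, centered at the optimum. The next lemma gives one for the inexact gradient. It is
deterministic and concerns a single task.

\begin{lemma}\label{lem:key}
Let $f_i$ be $L$-smooth and $\mu$-strongly convex, $\alpha\le\frac1{\sqrt6L}$ and $\delta\le1$. If
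$z$ and $x$ satisfy \eqref{eq:acc}, then $u=\nabla f_i(z)-g_i^*$ satisfies
\[
2\ip{u}{x-x^*}\ge\frac1L\|u\|^2+\frac\mu2\|x-x^*\|^2-4\delta^2\alpha^2L\|g_i^*\|^2 .
\]
\end{lemma}

\begin{proof}
Recall that $g_i^*=\nabla f_i(z_i(x^*))$. Center the computed pair and the exact pair at the optimum:
\begin{align*}
U=(w,u)&=\bigl(z-z_i(x^*),\ \nabla f_i(z)-g_i^*\bigr),\\
V=(q,v)&=\bigl(z_i(x)-z_i(x^*),\ \nabla f_i(z_i(x))-g_i^*\bigr).
\end{align*}
By \eqref{eq:grad}, $x-x^*=q+\alpha v$. By Proposition~\ref{pr:mvt}, $u=Hw$ for a symmetric $H$ with
$\mu I\preceq H\preceq LI$. Give pairs the inner product
$\ip{(a,b)}{(a',b')}_H=\ip{Ha}{a'}+\alpha\ip{b}{b'}$. Then
\begin{equation}\label{eq:polar}
2\ip{u}{x-x^*}=2\ip{Hw}{q}+2\alpha\ip{u}{v}=2\ip{U}{V}_H=\|U\|_H^2+\|V\|_H^2-\|U-V\|_H^2 .
\end{equation}
The three terms satisfy
\begin{align*}
\|U\|_H^2&\ge\ip{Hw}{w}\ge\tfrac1L\|u\|^2,\\
\|V\|_H^2&\ge\mu\|q\|^2+\alpha\|v\|^2\ge\tfrac\mu2\|x-x^*\|^2+\alpha\|v\|^2,\\
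\|U-V\|_H^2&\le(L+\alpha L^2)\|z-z_i(x)\|^2\le\tfrac32\delta^2\alpha^2L\|v+g_i^*\|^2
\le\alpha\|v\|^2+4\delta^2\alpha^2L\|g_i^*\|^2 .
\end{align*}
The first line uses $H^2\preceq LH$. The second uses $\|q+\alpha v\|\le(1+\alpha L)\|q\|$ and
$1+\frac1{\sqrt6}<\sqrt2$. The third uses smoothness of $f_i$, then \eqref{eq:acc}, and then Young's
inequality $\|v+g_i^*\|^2\le\frac85\|v\|^2+\frac83\|g_i^*\|^2$ together with
$\delta^2\alpha L\le\frac1{\sqrt6}<\frac5{12}$. When we substitute into \eqref{eq:polar}, the terms
$\alpha\|v\|^2$ cancel and the claim follows.
\end{proof}

The inner error is paid for by $\alpha\|v\|^2$, and the strong convexity term is left untouched. This
is why $\delta$ need not be small in terms of $\kappa$.

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $f_1,\dots,f_n$ be $L$-smooth and $\mu$-strongly convex, $\alpha\le\frac1{\sqrt6L}$ and
$\delta\le1$. Suppose that
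\begin{itemize}
\item[(i)] $\beta\le\frac1{2L}$, or
\item[(ii)] $\beta\le\frac1L$, $\tau\ge2$ and the inner solver is task-wise.
\end{itemize}
Then the iterates of Algorithm~\ref{alg:muml}, and in particular those of FO-MAML with
$\delta=\alpha L$, satisfy
\[
\E\|x^k-x^*\|^2\le\Bigl(1-\frac{\beta\mu}2\Bigr)^k\|x^0-x^*\|^2
+\frac4\mu\Bigl(\frac\beta\tau+2\delta^2\alpha^2L\Bigr)\sigma_*^2
\]
for all $k\ge0$. Consequently, \eqref{eq:original} holds.
\end{theorem}

The proof, given in Appendix~\ref{app:main}, expands $\|x^{k+1}-x^*\|^2$ and inserts
Lemma~\ref{lem:key}.

\citet{mishchenko2023} also use virtual iterates for nonconvex losses, under the following
assumption. There, Lipschitz continuity of $\nabla f_i$ is enough to replace them.

\begin{assumption}\label{as:var}
For some $\sigma\ge0$ and all $x\in\R^d$, we have $\E_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{th:nonconvex}
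Let $f_1,\dots,f_n$ be $L$-smooth, let $F\ge F^*>-\infty$, and suppose that Assumption~\ref{as:var}
holds. If $\alpha\le\frac1{4L}$, $\beta\le\frac1{16L}$ and $\delta\le1$, then for all $k\ge1$ the
iterates of Algorithm~\ref{alg:muml} satisfy
\[
\min_{t<k}\E\|\nabla F(x^t)\|^2\le\frac{4(F(x^0)-F^*)}{\beta k}
+\frac52(\alpha L\delta)^2\sigma^2+\frac{8\beta L}\tau\sigma^2 .
\]
\end{theorem}

Their Theorem~6 has the same first term, the constant $4$ in the second, and the last term
$32\beta(\alpha L)^2(\frac1\tau+(\alpha L\delta)^2)\sigma^2$. The prefactor $32\beta(\alpha L)^2$
would make the sampling noise vanish as $\alpha\to0$, and Appendix~\ref{app:nonconvex} gives a
counterexample to it. The one-step estimates in their proof lead to the prefactor $16\beta L$, and
Theorem~\ref{th:nonconvex} implies the bound corrected in this way.

\section{Conclusion}

The convergence of FO-MAML and FO-MuML on strongly convex Moreau objectives follows from the identity
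\eqref{eq:polar}, three one-line estimates and the standard SGD recursion. The only property of the
envelopes that enters these estimates is the formula for their gradient. The resulting constants are
better than the original ones. For task-wise solvers with $\tau\ge2$, the stepsize range is within a
factor of two of the largest that can hold for all admissible $\alpha$.

\appendix

\section{Proofs}

\subsection{Basic facts}\label{app:basic}

For vectors $a_1,\dots,a_n$ that do not depend on the batch,
\begin{equation}\label{eq:batch}
\E\bar a=\E_ia_i,\qquad \E\|\bar a\|^2\le\|\E_ia_i\|^2+\frac{\Var(a)}\tau .
\end{equation}
Indeed, the centered vectors at two different draws have expected inner product $0$ with replacement,
and $-\Var(a)/(n-1)\le0$ without replacement.

\begin{proof}[Proof of Proposition~\ref{pr:grad}]
The inner objective is $(\frac1\alpha-L)$-strongly convex. Its minimizer is thus unique and satisfies
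$x=z_i(x)+\alpha h(x)$, where $h(x)=\nabla f_i(z_i(x))$. It follows that
$\|x-y\|\ge(1-\alpha L)\|z_i(x)-z_i(y)\|$, so $h$ is $\frac L{1-\alpha L}$-Lipschitz. Using $z_i(y)$
as a candidate in the definition of $F_i(x)$, and $z_i(x)$ in that of $F_i(y)$, gives
\[
\ip{h(y)}{y-x}-\frac{\|y-x\|^2}{2\alpha}\le F_i(y)-F_i(x)
\le\ip{h(x)}{y-x}+\frac{\|y-x\|^2}{2\alpha}.
\]
Since $h$ is continuous, $\nabla F_i=h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mvt}]
If $f\in C^2$, take $H=\int_0^1\nabla^2f(b+t(a-b))\,dt$. In general, convolve $f$ with smooth
probability densities whose supports shrink to the origin. The resulting functions are $C^2$,
$L$-smooth and $\mu$-strongly convex, and their gradients converge pointwise to $\nabla f$. Their
matrices lie in the compact set of symmetric $H$ with $\mu I\preceq H\preceq LI$, and any limit point
has the required property.
\end{proof}

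\subsection{Proof of Proposition~\ref{pr:counter}}

\begin{proof}
Here $x^*=0$ and $\sigma_*=0$, so \eqref{eq:original} reads $(x^k)^2\le(1-\beta L/12)^k(x^0)^2$. Each
step of FO-MAML multiplies the iterate by $1-\beta L(1-\alpha L)$. In case (a), this factor is
$4\alpha L-3<-1$. In case (b), its square is
$(1-2\alpha L)^2\ge(23/25)^2>5/6=1-\beta L/12$. In case (c), we have $x-z_i(x)=\alpha Lz_i(x)$, so
$z=0$ satisfies \eqref{eq:acc}. With this choice the iterates never move.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Let $\E$ be conditional on the history up to $x^k$, and put
\[
r=x^k-x^*,\qquad g_i=\nabla f_i(z_i^k),\qquad u_i=g_i-g_i^*,\qquad
S=\E\Bigl[\frac1\tau\sum_{i\in T_k}\|u_i\|^2\Bigr].
\]
Average Lemma~\ref{lem:key} over the batch and take expectations. Since $\E_ig_i^*=0$, we have
$\E\bar g=\E\bar u$, and so
\begin{equation}\label{eq:first}
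2\,\E\ip{\bar g}{r}\ge\frac SL+\frac\mu2\|r\|^2-4\delta^2\alpha^2L\sigma_*^2 .
\end{equation}
Next, we claim that
\begin{equation}\label{eq:second}
\beta\,\E\|\bar g\|^2\le\frac SL+\frac{2\beta\sigma_*^2}\tau .
\end{equation}
In case (i), $\|\bar g\|^2\le2\|\bar u\|^2+2\|\overline{g^*}\|^2$. Jensen's inequality and
\eqref{eq:batch} then give $\E\|\bar g\|^2\le2S+2\sigma_*^2/\tau$, and $2\beta\le1/L$. In case (ii),
we may include $z_1^k,\dots,z_n^k$ in the conditioning throughout and apply \eqref{eq:batch} to the
$g_i$ themselves. As $\tau\ge2$,
\[
\E\|\bar g\|^2\le\|\E_iu_i\|^2+\frac{2\Var(u)+2\sigma_*^2}\tau\le S+\frac{2\sigma_*^2}\tau ,
\]
and $\beta\le1/L$. This proves \eqref{eq:second}. Combining it with \eqref{eq:first}, the terms $S/L$
cancel:
\[
\E\|x^{k+1}-x^*\|^2=\|r\|^2-2\beta\,\E\ip{\bar g}{r}+\beta^2\E\|\bar g\|^2
\le\Bigl(1-\frac{\beta\mu}2\Bigr)\|r\|^2
+2\beta\Bigl(\frac\beta\tau+2\delta^2\alpha^2L\Bigr)\sigma_*^2 .
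\]
Take full expectations and iterate, using $0<\beta\mu\le1$ and
$\sum_{j\ge0}(1-\beta\mu/2)^j=2/(\beta\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:nonconvex}}\label{app:nonconvex}

\begin{proof}
Let $\E$ be conditional on the history up to $x^k$. Put $\varepsilon=\alpha L\delta\le\frac14$,
$G=\|\nabla F(x^k)\|^2$, $h_i=\nabla F_i(x^k)$ and $b_i=\nabla f_i(z_i^k)-h_i$. By \eqref{eq:grad}
and \eqref{eq:acc}, $\|b_i\|\le L\|z_i^k-z_i(x^k)\|\le\varepsilon\|h_i\|$. Jensen's inequality,
\eqref{eq:batch} and Assumption~\ref{as:var} give
\[
\E\|\bar b\|^2\le\varepsilon^2(G+\sigma^2),\qquad \E\|\bar h\|^2\le G+\frac{\sigma^2}\tau .
\]
By Proposition~\ref{pr:grad}, $F$ is $2L$-smooth. Therefore,
\begin{align*}
\E F(x^{k+1})-F(x^k)
&\le-\beta G-\beta\,\E\ip{\nabla F(x^k)}{\bar b}+L\beta^2\E\|\bar h+\bar b\|^2\\
&\le-\frac\beta2G+\Bigl(\frac\beta2+2L\beta^2\Bigr)\E\|\bar b\|^2+2L\beta^2\E\|\bar h\|^2\\
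&\le-\frac\beta4G+\frac58\beta\varepsilon^2\sigma^2+\frac{2L\beta^2}\tau\sigma^2 ,
\end{align*}
where the last step uses $2L\beta\le\frac18$ and
$-\frac12+\frac58\cdot\frac1{16}+\frac18\le-\frac14$. Take full expectations, sum over the first $k$
iterations, use $F\ge F^*$, and divide by $\beta k/4$.
\end{proof}

Finally, we show that the noise term cannot have the prefactor $32\beta(\alpha L)^2$. Take the two
losses $\frac12(x\pm1)^2$ on $\R$, with $L=\tau=x^0=1$, $\delta=0$, $\alpha=\frac1{32}$ and
$\beta=\frac1{16}$. Then Assumption~\ref{as:var} holds with $\sigma=\frac1{1+\alpha}$, we have
$\nabla F(x)=\sigma x$, and $x^{t+1}=\frac{31}{33}x^t\pm\frac2{33}$ with independent uniform signs.
Hence $\E\|\nabla F(x^t)\|^2\ge\frac4{1089}\sigma^2$ for all $t$. The bound with that prefactor tends
to the smaller value $\frac1{512}\sigma^2$ as $k\to\infty$.

\end{document}
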